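# The Price of Depth in Distributed Determinant Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $k$ vectors of maximum determinant is a basic task in data summarization, experimental design and column selection. On large data sets it is solved on a merge tree, where each machine compresses the summaries of its children. Known guarantees lose a factor $\tilde O(k)^k$ per level, and hence $\tilde O(k)^{rk}$ after $r$ levels. We determine when this compounding is necessary. For arbitrarily partitioned data, every protocol with polynomial-size messages loses $\Omega(k/(r\log k))^{rk}$ on trees of sufficiently large polynomial fan-in. If the data is shuffled once at the start, we give an efficient algorithm that forwards $\tilde O(rk)$ vectors per machine and loses only $O(\min\{r,k\})^k$. We also prove that the factor $O(r)^k$ is optimal for depths up to order $\sqrt{k/\log k}$.

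## 1. Introduction

The determinant of a set of feature vectors is a standard measure of its diversity. Maximizing it is the MAP inference problem for determinantal point processes (Kulesza & Taskar, 2012). It also underlies D-optimal design and the choice of pivots in rank-revealing factorizations. In each of these applications, the candidates may be spread over many machines.

The usual approach is a *composable core-set*. Every machine selects a few of its vectors, and a coordinator solves the problem on their union. When the union is too large for one machine, the selection is repeated along a tree. In numerical linear algebra this scheme is called *tournament pivoting*.

A single level of compression is well understood: it costs a factor of about $k^k$ (Indyk et al., 2020). However, the available analyses pay this factor again at every level, while the available lower bound applies to one level only. To our knowledge, it has been open whether any summary of polynomial size avoids a loss that is exponential in the depth, and whether random placement of the data helps.

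**Our contribution.** We answer both questions. Under arbitrary partitions the losses of the levels must *multiply*, even if machines have unlimited computational power and send arbitrary short messages. Under a random partition they only *add*: the optimal loss per selected vector is $\Theta(r)$ over a polynomial range of depths $r$. Our algorithm makes one upward pass, with no broadcast and no reshuffling. It also gives guarantees for experimental design and pivoting that do not depend on the depth at all.

## 2. Background and Related Work

Let $V$ be a collection of $n$ indexed vectors in $\mathbb R^d$, and let $2\le k\le \min\{d,n\}$. Write $\det(S)$ for the determinant of the Gram matrix of $S\subseteq V$, and

$$\mathrm{OPT}(V)=\max_{S\subseteq V,\ |S|=k}\det(S).$$

On one machine, a $2^{O(k)}$-approximation can be found in polynomial time (Nikolov, 2015). The greedy algorithm gives a $(k!)^2$-approximation (Çivril & Magdon-Ismail, 2009).

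For weights $x\in\mathbb R^V$ define

$$g(x)=\sum_{|S|=k}\det(S)\prod_{v\in S}x_v,$$

and abbreviate $g(T)=g(\mathbf 1_T)$. By the Cauchy–Binet formula, $g(x)$ is the $k$-th elementary symmetric function of the eigenvalues of $\sum_v x_vvv^\top$. The polynomial $g$ is multi-affine and real stable (Borcea et al., 2009). It therefore satisfies the Rayleigh inequality (Brändén, 2007): for all $u,v\in V$ and $x\ge0$,

$$g(x)\,\partial_u\partial_v g(x)\le \partial_u g(x)\,\partial_v g(x).\tag{1}$$

Indyk et al. (2020) construct composable core-sets of size $\tilde O(k)$ with loss $\tilde O(k)^k$. They also show that polynomial-size core-sets lose $k^{k-o(k)}$. Mahabadi et al. (2019) obtain $k^{O(k)}$ by local search, and Mahabadi & Vuong (2022) treat constrained versions. Iterating any of these constructions raises the loss to the power $r$. The bounds for tournament pivoting are likewise exponential in the height of the tree (Grigori et al., 2011; Demmel et al., 2015). Online and streaming algorithms (Bhaskara et al., 2020; Woodruff & Yasuda, 2022) process the data sequentially, and their guarantees do not cover the merging of summaries.

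Random partitions are known to help in submodular maximization (Mirrokni & Zadimoghaddam, 2015; Barbosa et al., 2015). Lucic et al. (2016) obtain a $1/(2r)$-approximation for non-negative monotone submodular functions in $r$ rounds, with a fresh partition in each round. These results do not bound the determinant, whose logarithm is neither non-negative nor monotone.

We use several existing techniques. Pruning against a solution computed on a sample is due to Clarkson (1995) and Kumar et al. (2013). Retaining selections from every level, so that each level contributes one additive term, appears in Lucic et al. (2016). Local search over oversized sets was analyzed by Madan et al. (2019) and Bhaskara et al. (2023). Our lower bounds iterate the device of Indyk et al. (2020) of hiding a useful vector among random ones.

| RESULT | PARTITION | LEVELS | MESSAGE | LOSS |
|---|---|---|---|---|
| Indyk et al., iterated | arbitrary | $r$ | $\tilde O(k)$ vectors | $\le\tilde O(k)^{rk}$ |
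| Indyk et al. | arbitrary | $1$ | $\mathrm{poly}(k)$ vectors | $\ge k^{k-o(k)}$ |
| Theorem 4.1 | arbitrary | $r$ | $\mathrm{poly}(k)$ bits | $\ge\Omega(k/(r\log k))^{rk}$ |
| Theorem 3.4 | random | $r$ | $\tilde O(rk)$ vectors | $\le O(\min\{r,k\})^k$ |
| Theorem 4.2 | random | $r\le\sqrt{k/\log k}$ | $\mathrm{poly}(k)$ bits | $\ge\Omega(r)^k$ |

*Table 1.* Determinant maximization on merge trees. Our lower bounds are for a sufficiently large polynomial fan-in. The message size in Theorem 3.4 hides factors polylogarithmic in $n$.

## 3. A Single-Shuffle Merge Framework

**Problem definition.** The machines form a rooted tree whose leaves have height $1$ and whose root has height $r+1$. Nodes of equal height have equally many children. The vectors of $V$ start at the leaves. In a *random partition*, each vector goes to an independent uniform leaf.

Every non-root node sends one message to its parent. The root outputs $k$ input vectors. The protocol has *loss* $\Lambda$ if, on every input, their determinant is at least $\mathrm{OPT}(V)/\Lambda$ with probability at least $2/3$.

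We first specify when a vector may be discarded.

**Definition 3.1.** *A set $S$ covers a vector $v$ if at least one of the following holds:*

1. *$g(S)>0$ and $g(S\cup\{v\})\le4g(S)$;*
2. *$vv^\top\preceq3\sum_{u\in S}uu^\top$.*

**Lemma 3.2.** *(a) There is a deterministic polynomial-time procedure* COVER *that maps any $T\subseteq V$ to a subset of at most $2k$ vectors that covers every vector of $T$.*

*(b) If $S$ covers $v$ and $x\ge\lambda\mathbf 1_S$ for some $0<\lambda\le1$, then $g(x+\mathbf 1_v)\le(4/\lambda)\,g(x)$.*

The proof is in Appendix A.

**Framework.** Losses compound when a vector is discarded in favor of a set whose members are later discarded themselves. We avoid this by charging discarded vectors to sets that are never discarded. Fix a leaf $\ell_0$ and call its path to the root the *spine*. All covering sets computed on the spine are forwarded to the root.

A vector $v$ elsewhere in the tree never meets these sets. However, if $v$ has no influence on the sets along its own path, then by symmetry the spine is just as likely to cover it. To remove this influence, we run $J$ copies of the procedure, called *colors*. Every color filters all of the data, but builds its covering sets only from its own share.

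**Algorithm 1** SPINE MERGE

1. Give each vector an independent uniform label $(j,t)\in[J]\times[r]$. We call $j$ its color.
2. For $t=1,\dots,r$, at each node $w$ of height $t$, and for each $j\in[J]$:
   - Let $A_w^j$ be the set of all vectors at $w$ if $w$ is a leaf. Otherwise let it be the union of $R_{w'}^j$ over the children $w'$ of $w$.
   - $T_w^j\leftarrow\{v\in A_w^j: v\text{ has label }(j,t)\}$.
   - $S_w^j\leftarrow$ COVER$(T_w^j)$.
   - $R_w^j\leftarrow\{v\in A_w^j: S_w^j\text{ does not cover }v\}$.
   - Send $R_w^j$ to the parent. If $w$ is on the spine, also send $S_w^j$ and the spine sets of color $j$ received from below.
3. Let $U$ be the set of all vectors received by the root. Run Nikolov's algorithm on $U$.

**Proposition 3.3.** *For every partition and every $\delta\in(0,1)$, with probability at least $1-\delta$ all messages contain at most $J(a+2kr)$ vectors, where*

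$$a=Jr\big(2k\ln(n+1)+\ln(nrJ/\delta)\big).$$

**Proof.** Fix a color $j$ and a node $w$ of height $t$. Condition on which vectors carry each of the labels $(j,1),\dots,(j,t-1)$. This determines $A_w^j$. No member of $A_w^j$ carries one of these labels, since it would already have been covered. Hence the members of $A_w^j$ enter $T_w^j$ independently, each with probability at least $1/(Jr)$.

Consider a set $S\subseteq A_w^j$ of size at most $2k$ that leaves more than $a$ members of $A_w^j$ uncovered. It covers all of $T_w^j$ with probability at most $e^{-a/(Jr)}$. There are at most $(n+1)^{2k}$ such sets, so $\Pr[|R_w^j|>a]\le\delta/(nrJ)$.

At most $nr$ non-root nodes have any data below them. A union bound over these nodes and the colors gives $|R_w^j|\le a$ everywhere. The spine sets add at most $2krJ$ vectors. □

### 3.1. Approximation Factor for Determinant Maximization

**Theorem 3.4.** *Let $\delta\in(0,1/3)$ and $J=\lceil\log_2(k/\delta)\rceil+1$. Under a random partition, with probability at least $1-3\delta$, every message of Algorithm 1 contains $O(J^2rk\log(nr/\delta))$ vectors and*

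$$\mathrm{OPT}(V)\le O\big(\min\{r\log^2(1/\delta),\,k\}\big)^k\cdot\mathrm{OPT}(U).$$

*In particular, for $\delta=1/9$ the algorithm has loss $O(\min\{r,k\})^k$.*

Say that $v$ is *lost in color $j$* if it belongs to no set $R_w^j$ received by the root and no spine set of color $j$ covers it. The following lemma makes the symmetry argument precise. Its bound does not depend on the depth.

**Lemma 3.5.** *Under a random partition, for every $v\in V$ and $0\le i\le J$, the probability that $v$ is lost in all of the colors $1,\dots,i$ is at most $2^{1-i}$.*

**Proof.** Condition on all labels and on the leaf $\ell$ of $v$. Let $j$ differ from the color of $v$. By induction on the height, the sets $T_w^j$ and $S_w^j$ depend only on the placement of the vectors of color $j$.

For a leaf $\ell'$, let $X_{\ell'}$ indicate that some set $S_w^j$ on the path from $\ell'$ to the root covers $v$. Then $v$ is lost in color $j$ exactly when $(X_\ell,X_{\ell_0})=(1,0)$.

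The tree has an automorphism that exchanges $\ell$ and $\ell_0$. Applying it to the placement of color $j$ preserves the distribution of that placement. It also moves the sets $S_w^j$ accordingly, because COVER depends only on its input set. The outcomes $(1,0)$ and $(0,1)$ are thus equally likely, and each has probability at most $1/2$.

The placements of different colors are independent, and at least $i-1$ of the first $i$ colors differ from the color of $v$. □

**Proof of Theorem 3.4.** The message bound is Proposition 3.3. Fix an optimal set $O$. For $o\in O$, let $j(o)$ be the first color in which $o$ is not lost, or $\infty$ if there is none. By Lemma 3.5, all $j(o)$ are finite with probability at least $1-k2^{1-J}\ge1-\delta$. The same lemma gives

$$\mathbb E\big[(4/3)^{j(o)}\,;\ j(o)<\infty\big]\le\sum_{i\ge1}(4/3)^i\,2^{2-i}=8.$$

By Markov's inequality, outside a further event of probability $\delta$, the average of $(4/3)^{j(o)}$ over $O$ is at most $8/\delta$. By convexity the average of $j(o)$ is then at most $4\ln(8/\delta)$. The AM–GM inequality yields

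$$\prod_{o\in O}j(o)\le\big(4\ln(8/\delta)\big)^k.\tag{2}$$

For any $x\ge0$ supported on $U$, the definition of $g$ implies

$$g(x)\le\frac{\|x\|_1^k}{k!}\,\mathrm{OPT}(U)\le\Big(\frac{e\|x\|_1}{k}\Big)^k\mathrm{OPT}(U).\tag{3}$$

Let $P_t^j$ be the spine set of color $j$ and height $t$, and put

$$x=\mathbf 1_{O\cap U}+\sum_{j=1}^J\frac1{j^2}\sum_{t=1}^r\mathbf 1_{P_t^j}.$$

Then $\|x\|_1\le k+2kr\pi^2/6\le5kr$. Every $o\in O\setminus U$ is covered by some $P_t^{j(o)}$, and $x\ge j(o)^{-2}\mathbf 1_{P_t^{j(o)}}$. We add these vectors to $x$ one at a time, applying Lemma 3.2(b) at each step. Together with (2) and (3), this gives

$$\mathrm{OPT}(V)\le g(x+\mathbf 1_{O\setminus U})\le g(x)\prod_{o\in O}4j(o)^2\le\big(320e\,r\ln^2(8/\delta)\big)^k\,\mathrm{OPT}(U).$$

For the second bound, let $x$ instead be the indicator of the union of $O\cap U$ and one covering spine set for each $o\in O\setminus U$. Now $\|x\|_1\le2k^2$, and the same argument with $\lambda=1$ gives the factor $(8ek)^k$. Finally, the computation at the root costs a further $2^{O(k)}$. □

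### 3.2. Guarantees for Experimental Design and Pivoting

With more colors, the guarantee extends from one optimal set to every input vector. For a probability distribution $\mu$ on $V$, let $M(\mu)=\sum_v\mu_vvv^\top$ be its information matrix.

**Corollary 3.6.** *Let $V$ span $\mathbb R^d$, let $k=d$, and let $J=\lceil\log_2(n/\delta)\rceil+1$. Under a random partition, the following hold with probability at least $1-\delta$.*

*(a) For every distribution $\mu$ on $V$, there is a distribution $\mu'$ on $U$ with $M(\mu)\preceq6d\,M(\mu')$.*

*(b) The root can efficiently find a basis in $U$ in which every vector of $V$ has coefficients of absolute value at most $5\sqrt d$.*

**Proof.** When $k=d$, the matrix determinant lemma shows that condition 1 of Definition 3.1 implies condition 2. By Lemma 3.5 and a union bound, every $v\in V$ therefore has a set $S_v\subseteq U$ of size at most $2d$ with $vv^\top\preceq3\sum_{u\in S_v}uu^\top$. For $v\in U$ we take $S_v=\{v\}$, and we may take every $S_v$ nonempty. Spreading the mass $\mu_v$ uniformly over $S_v$ proves (a).

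The same inequality gives $v=\sum_{u\in S_v}c_uu$ with $\|c\|_2\le\sqrt3$, so $\|c\|_1\le\sqrt{6d}$. Greedy selection followed by local search finds a basis in $U$ whose Gram determinant no single swap increases by more than a factor $4$. By Cramer's rule, vectors of $U$ have coefficients at most $2$ in this basis. Hence $v$ has coefficients at most $2\sqrt{6d}\le5\sqrt d$. □

Part (a) preserves every monotone, positively homogeneous design criterion within a factor $6d$, at any depth. This includes A-, D- and E-optimality.

## 4. Lower Bounds

We prove the lower bounds in a stronger model. In a *$b$-bit protocol*, each non-root node sends an arbitrary $b$-bit function of its input and of a shared random string. The root only has to output a number $Z$ with $\mathrm{OPT}(V)/\Lambda\le Z\le\mathrm{OPT}(V)$, with probability at least $2/3$. A protocol that returns $k$ input vectors provides such a number.

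The hard inputs are vectors in $\mathbb Z^k$ with $O(rk\log k)$-bit entries, so core-sets of polynomial size are a special case. Below, every internal node has $B$ children, and $c>0$ is an absolute constant.

**Theorem 4.1.** *If $B\ge16k^2r^2b$, then under arbitrary partitions every $b$-bit protocol has loss at least*

$$\Big(\frac{ck}{r\log(kb)}\Big)^{rk}.$$

**Theorem 4.2.** *If $B\ge6000k^3b$, then under a random partition every $b$-bit protocol has loss at least*

$$\Big(c\min\Big\{r,\ \frac{k}{r\log B}\Big\}\Big)^{k}.$$

Both statements are trivial for $r\ge k$, so we assume $r<k$. In each proof we construct a *null* input and a *planted* input whose optima are far apart, and show that the root cannot tell them apart.

The inputs have a common form. Let $\mathbb R^k=Q_1\oplus\dots\oplus Q_h$ be a random orthogonal decomposition with fixed dimensions $q_1,\dots,q_h$, and let $L_t=Q_t\oplus\dots\oplus Q_h$. Fix $\tau_1,\dots,\tau_h\in(0,1]$ and set $\sigma_t=k/(\tau_1\cdots\tau_t)$. A vector of *type $t$* with *direction* $u$, where $u\in L_t$ is a unit vector, is $\sigma_tu$ rounded to a nearest point of $\mathbb Z^k$. We write $\Pi_Q$ for the orthogonal projection onto $Q$.

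**Lemma 4.3.** *Consider null and planted inputs made of such vectors. Suppose that:*

1. *in the null input, with probability at least $9/10$, all directions $u$ of each type $t$ satisfy $\|\Pi_{Q_t}u\|\le\tau_t$;*
2. *in the planted input, the directions of each type $t$ include an orthonormal basis of $Q_t$;*
3. *the outputs of a protocol on the two inputs have total variation distance at most $1/4$.*

*Then the protocol has loss at least $\Gamma=16^{-k}\prod_t\tau_t^{-2q_t}$.*

The next lemma is a form of the standard average encoding argument (Klauck et al., 2001).

**Lemma 4.4.** *Let $X_1,\dots,X_N,X'$ be i.i.d., let $I$ be an independent uniform index in $[N]$, and let $M$ be a $b$-bit function of $X_1,\dots,X_N$. Then $(M,X_I)$ and $(M,X')$ have total variation distance at most $\sqrt{b/N}$.*

Both lemmas are proved in Appendix B. We also use the moments of the Beta distribution. If $u$ is uniform on the unit sphere of a $D$-dimensional space and $Q$ is a $q$-dimensional subspace of it, then for every integer $p\ge1$,

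$$\mathbb E\|\Pi_Qu\|^{2p}=\prod_{i=0}^{p-1}\frac{q+2i}{D+2i}\le\Big(\frac{q+p-1}{D}\Big)^p.\tag{4}$$

Throughout, $z_1,\dots,z_k$ is a uniformly random orthonormal basis of $\mathbb R^k$.

### 4.1. Arbitrary Partitions

We hide each vector $z_i$ once at every level: among the vectors of its leaf, then among the siblings of that leaf, and so on.

**Proof of Theorem 4.1.** Let $N=16k^2r^2b$. We use $k$ children of the root and $N$ children of each internal node below them. Each used leaf holds $N$ vectors, which we treat as its children. All other leaves are empty.

*The inputs.* Take $h=k$ and $Q_i=\operatorname{span}(z_i)$. For each $i$, let $F_{i,1},\dots,F_{i,r}$ be spanned by fixed disjoint blocks of $\lfloor(k-i)/r\rfloor$ vectors among $z_{i+1},\dots,z_k$.

The $i$-th subtree of the root holds vectors of type $i$. We assign directions from the top down, giving its top node the direction $z_i$. In the null input, a node $w$ of height $t$ and direction $u_w$ gives its children independent uniform directions in

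$$W_w=\operatorname{span}(u_w)\oplus F_{i,t}.$$

This sum is orthogonal, and its dimension is at least $(k-i+1)/r$.

In the planted input, we choose in each subtree a uniformly random path from the top node down to a vector. Every child on this path inherits the direction of its parent. All other children are generated as before. The path ends in a vector of direction $z_i$, so condition 2 of Lemma 4.3 holds.

*The null input has a small optimum.* If $u$ is the direction of a child of $w$, then $\langle u,z_i\rangle=\langle u,u_w\rangle\langle u_w,z_i\rangle$, because $F_{i,t}\perp z_i$. For an input vector, $\langle u,z_i\rangle$ is therefore a product of $r$ independent coordinates of uniform unit vectors. By (4),

$$\mathbb E\langle u,z_i\rangle^{2p}\le\Big(\frac{pr}{k-i+1}\Big)^{pr}.$$

Choose $p=\lceil\ln(10kN)\rceil$ and $\tau_i^2=\min\{1,(epr/(k-i+1))^r\}$. By Markov's inequality, $|\langle u,z_i\rangle|>\tau_i$ has probability at most $e^{-pr}\le1/(10kN^r)$. There are $kN^r$ vectors, so condition 1 holds.

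*The outputs are close.* We pass from the null input to the planted input in $kr$ steps, planting each path one edge at a time from the top. Consider the step that plants the edge below a node $w$ of height $t$ in subtree $i$. Both before and after this step, $u_w=z_i$ and nothing is planted below the children of $w$.

Condition on the identity of $w$, the shared random string, and the subspaces $W_w,F_{i,1},\dots,F_{i,t-1}$. Orthogonal transformations of $W_w$ preserve these subspaces, so $z_i$ is conditionally uniform on the unit sphere of $W_w$.

Let $X_1,\dots,X_N$ be the directions of the children of $w$. The data below $w$ is generated from these directions, the conditioned subspaces, and independent noise. After we also fix this noise, the message $M$ of $w$ is a function of $X_1,\dots,X_N$.

Before the step, $X_1,\dots,X_N,z_i$ are i.i.d. After the step, $X_1,\dots,X_N$ are still i.i.d., and $z_i=X_I$ for an independent uniform $I$. In both cases, given $z_i$, the rest of the basis and all data outside the subtree of $w$ are independent of $X_1,\dots,X_N$ and have the same conditional law. The output is thus the same randomized function of $(M,z_i)$ in both cases. By Lemma 4.4, the step changes its law by at most $\sqrt{b/N}=1/(4kr)$. Summing over the steps proves condition 3.

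Lemma 4.3 now gives a loss of at least

$$16^{-k}\Big(\frac{k!}{(epr)^k}\Big)^r\ge\Big(\frac{k}{16e^2pr}\Big)^{rk},$$

and $p=O(\log(kb))$. □

Theorem 4.1 also applies to pivoting. If every input vector has coefficients at most $F$ in the selected basis $S$, Hadamard's inequality gives $\mathrm{OPT}(V)\le(kF^2)^k\det(S)$. Hence any such guarantee must have $kF^2\ge(ck/(r\log(kb)))^r$. No choice of local rule removes the exponential dependence on depth, in contrast to Corollary 3.6(b).

### 4.2. Random Partitions

We can no longer choose where a vector is placed, but we can choose how common its type is. Vectors of type $t$ will be too numerous to forward at height $t$. The rarer types, which reveal which of them matter, will typically not yet have appeared.

**Proof of Theorem 4.2.** Take $h=r+1$ and $q=\lceil k/(r+1)\rceil$. Let $Q_1,\dots,Q_{r+1}$ be spanned by consecutive blocks of the basis $z_1,\dots,z_k$, each of size between $1$ and $q$. Let $N=200k^2b$, so that $B\ge30kN$.

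*The inputs.* For $t\le r$, the null input has $NB^{r+1-t}$ vectors of type $t$, with independent uniform directions in $L_t$. It also has one vector of type $r+1$ for each basis vector of $Q_{r+1}$, with that direction. In total, $n\le B^{r+1}$.

To obtain the planted input, choose for each $t\le r$ a uniformly random sequence of $q_t$ distinct indices of type $t$. Replace their directions by the basis vectors of $Q_t$. Condition 2 of Lemma 4.3 then holds. We call the chosen indices and those of type $r+1$ *special*. There are $k$ special indices.

*The null input has a small optimum.* Let $p=\lceil\ln(10B^{r+1})\rceil$ and $\tau_t^2=\min\{1,e(q+p)/\dim L_t\}$. Note that $\tau_{r+1}=1$. By (4) and Markov's inequality, each direction violates its bound with probability at most $e^{-p}\le1/(10n)$. This proves condition 1.

*The outputs are close.* We make the replacements one at a time, in at most $k$ steps. Consider the step that gives the special index $I$ of type $t$ the direction $z\in Q_t$. Let $w$ be the node of height $t$ above $I$. Call the placement *good* if the subtree of $w$ contains no other special index, no vector of type greater than $t$, and at least $N/2$ vectors of type $t$.

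Each index other than $I$ lies below $w$ independently with probability $B^{t-r-1}\le1/B$. A union bound and a Chernoff bound show that the placement fails to be good with probability at most

$$\frac kB+\frac{2N}B+e^{-N/8}\le\frac1{10k}+\frac1{25k}.$$

Condition on the placement, the other special indices, and $w$. These determine whether the placement is good, and we suppose that it is. Then $I$ is uniform among the $N'\ge N/2$ indices of type $t$ below $w$.

Condition further on $L_1,\dots,L_t$, the vectors of smaller type below $w$, and the shared random string. The vector $z$ is now uniform on the unit sphere of $L_t$. The message $M$ of $w$ is a function of the type-$t$ directions $X_1,\dots,X_{N'}$ below $w$.

Before the step, these directions and $z$ are i.i.d. After the step, the directions are i.i.d. and $z$ is a uniformly chosen one of them. Given $z$, the data outside the subtree is independent of these directions and has the same law in both cases. By Lemma 4.4, the conditional laws of the output differ by at most $\sqrt{2b/N}=1/(10k)$.

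Summing over the steps, the total distance is at most $1/10+1/25+1/10<1/4$. This proves condition 3.

Since $\prod_t(\dim L_t)^{q_t}\ge k!$, Lemma 4.3 gives a loss of at least

$$16^{-k}\frac{k!}{(e(q+p))^k}\ge\Big(\frac{k}{16e^2(q+p)}\Big)^k.$$

Finally, $q+p=O(k/r+r\log B)$. □

### 4.3. Binary Trees

The bounds transfer to trees of small fan-in, where they can be stated in terms of the number of machines.

**Corollary 4.5.** *Fix a sufficiently large constant $C$ and let $k$ be large. Consider $k^C$-bit protocols on a complete binary tree with $m$ leaves, where $k^{C+4}\le m\le2^{\sqrt k}$. Let the inputs be integer vectors whose dimension, entry length and $\log n$ are at most $k^2$. Then the optimal loss is $m^{\Theta(k)}$ under arbitrary partitions and $\Theta(\log m/\log k)^k$ under a random partition.*

**Proof.** Let $B$ be the least power of two that is at least $6000k^{C+3}$, and let $r=\lfloor\log_Bm\rfloor$. Group the levels of the binary tree from the top into $r$ blocks of $\log_2B$ levels, and treat each remaining bottom subtree as one leaf. Any protocol on the binary tree becomes a protocol with fan-in $B$, $r$ levels and the same message length. We have $r=\Theta(\log m/\log k)$ and $r\log_2B\le\sqrt k$, so Theorems 4.1 and 4.2 give the lower bounds.

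For the upper bounds, compress at the leaves and at every $\lceil\log_2k\rceil$-th level above them, and concatenate messages in between. This leaves $O(\log m/\log k)$ levels of compression and lengthens the messages by a factor $O(k)$. Apply the core-set of Indyk et al. (2020) in the first case and Theorem 3.4 in the second. □

In particular, in this range no mergeable summary (Agarwal et al., 2013) of polynomial size approximates the determinant within $m^{o(k)}$.

## 5. Conclusion

We determined how the cost of distributed determinant maximization grows with the depth of the merge tree. With polynomial messages and a sufficiently large polynomial fan-in, the optimal loss under arbitrary partitions is $k^{(1\pm o(1))rk}$ for $r=k^{o(1)}$. After a single shuffle it is $\Theta(r)^k$ for $r\le\sqrt{k/\log k}$, and our algorithm loses at most $O(k)^k$ at any depth. Two gaps remain. For arbitrary partitions, the bases of the upper and lower bounds differ by a factor $\tilde O(r)$. For random partitions, the bounds do not match at depths well beyond $\sqrt{k/\log k}$.

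## A. Detailed Analysis of Lemma 3.2

**Proof of part (a).** Every set covers its own members by condition 2, so if $|T|\le2k$ we return $T$. If all vectors of $T$ are zero, we return the empty set.

Otherwise let $\rho=\min\{k,\operatorname{rank}T\}$, and let $g_\rho(S)$ be the sum of $\det(R)$ over the $\rho$-element subsets $R\subseteq S$. Up to sign, this is a coefficient of the characteristic polynomial of the Gram matrix of $S$, so it can be computed efficiently.

Start with $\rho$ greedily chosen vectors and extend them to a set $S\subseteq T$ of size $2k$. While some single swap more than doubles $g_\rho(S)$, perform it. Resolve all choices by index. The initial value is positive and within a factor $4^k(k!)^2$ of the maximum, so there are $O(k\log k)$ swaps.

At termination, take $v\in T\setminus S$ and let $S'=S\cup\{v\}$. Each $\rho$-element subset of $S'$ omits $2k+1-\rho$ of its members. Therefore

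$$(k+1)\,g_\rho(S')\le(2k+1-\rho)\,g_\rho(S')=\sum_{u\in S'}g_\rho(S'\setminus\{u\})\le2(2k+1)\,g_\rho(S).$$

It follows that $g_\rho(S')\le4g_\rho(S)$. If $\rho=k$, this is condition 1.

If $\rho<k$, then $S$ spans the same space as $T$. On this space, $g_\rho(S)$ is the determinant of $G=\sum_{u\in S}uu^\top$. The matrix determinant lemma gives $1+v^\top G^{+}v\le4$, and hence $vv^\top\preceq3G$. This is condition 2. □

**Proof of part (b).** We first show that

$$\partial_vg(y)\le3g(y)\quad\text{for all }y\ge\mathbf 1_S.\tag{5}$$

Suppose that condition 2 holds. Then $\sum_uy_uuu^\top-\frac13vv^\top$ is positive semidefinite, so the elementary symmetric functions of its eigenvalues are non-negative. Since $g$ is affine in each coordinate,

$$0\le g\big(y-\tfrac13\mathbf 1_v\big)=g(y)-\tfrac13\partial_vg(y).$$

Otherwise condition 1 holds and $v\notin S$. Then $g$ is positive on the region $y\ge\mathbf 1_S$, and by (1) the ratio $\partial_vg/g$ is non-increasing in every coordinate there. At $\mathbf 1_S$ this ratio equals $g(S\cup\{v\})/g(S)-1\le3$. This proves (5).

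Now apply (5) to $y=x/\lambda$. By homogeneity, $\partial_vg(x)\le(3/\lambda)g(x)$. Thus $g(x+\mathbf 1_v)=g(x)+\partial_vg(x)\le(4/\lambda)g(x)$. □

## B. Detailed Analysis of Lemmas 4.3 and 4.4

**Proof of Lemma 4.3.** Put $\sigma_0=k$. The sequence $\sigma_t$ is non-decreasing, and $\sigma_t\tau_t=\sigma_{t-1}$. Rounding moves each vector by at most $\sqrt k/2$.

Consider a null input that satisfies the bounds in condition 1, and rescale each $Q_s$ by $1/\sigma_{s-1}$. Before rounding, a rescaled vector of type $t$ has norm at most $1$ in $Q_t$. Its components in the later subspaces also have total norm at most $1$, since $\sigma_{s-1}\ge\sigma_t$ for $s>t$. The rescaled rounding error has norm at most $1/2$. Every rescaled vector thus has norm at most $\sqrt2+1/2<2$. By Hadamard's inequality,

$$\mathrm{OPT}\le\theta:=4^k\prod_t(\sigma_t\tau_t)^{2q_t}.$$

For the planted input, rescale each $Q_s$ by $1/\sigma_s$. The $k$ vectors from condition 2 become the columns of an orthogonal matrix plus an error of Frobenius norm at most $1/2$. All singular values of this matrix are at least $1/2$. Hence

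$$\mathrm{OPT}\ge4^{-k}\prod_t\sigma_t^{2q_t}=\Gamma\theta.$$

Suppose that the protocol has loss $\Lambda<\Gamma$. The event $Z\le\theta$ then has probability at least $\frac9{10}\cdot\frac23=\frac35$ on the null input, and at most $\frac13$ on the planted input. The difference exceeds $1/4$, which contradicts condition 3. □

**Proof of Lemma 4.4.** Since the $X_i$ are independent, their mutual informations with $M$ satisfy

$$\sum_{i=1}^N\mathrm I(M;X_i)\le\mathrm H(M)\le b\ln2.$$

By Pinsker's inequality, $(M,X_i)$ and $(M,X')$ have total variation distance at most $\sqrt{\mathrm I(M;X_i)/2}$. Averaging over $i$ and using the concavity of the square root bounds the distance between $(M,X_I)$ and $(M,X')$ by $\sqrt{b\ln2/(2N)}\le\sqrt{b/N}$. □
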